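# An Optimally Stable Personalization Rule for Hierarchical Federated Learning with Dissimilarity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical federated learning (FL) framework of Qiu, Kim, and Yousefian, a client may personalize the server's model by minimizing its loss over a ball of radius $\rho$ around it. The resulting model can move about $\sqrt\kappa/2$ times faster than the server's, where $\kappa$ is the condition number of the loss. We show that this instability disappears if the client only has to match the best model in the ball of radius $\alpha\rho$, where $\alpha<1$. We prove the following: (i) every convex loss admits such a rule with Lipschitz constant $1/\sqrt{1-\alpha^2}$, in every dimension; (ii) this constant is exactly optimal, even for diagonal quadratics; (iii) no tuning of a proximal weight or a radius achieves a uniform constant; and (iv) for smooth strongly convex losses, a cascade of convex projections comes arbitrarily close to the optimal constant on any prescribed bounded region, at a cost polylogarithmic in $\kappa$. With this local solver, the communication bound of the zeroth-order method ZO-HFL is independent of the clients' conditioning.

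## I. Introduction

In personalized FL, each client converts the server's model $x$ into a model of its own. Three properties of this conversion matter. (i) *Proximity:* the personalized model should stay within a prescribed distance of $x$. (ii) *Local quality:* its loss should be about as small as that distance permits. (iii) *Stability:* it should be Lipschitz in $x$. The last property governs the complexity of implicit zeroth-order methods [1]–[3], in which the server compares the clients' responses to nearby models.

Proximal personalization [4], [5] is nonexpansive for convex losses, but it does not enforce a prescribed distance. Qiu, Kim, and Yousefian [1] proposed a hierarchical model that allows hard *dissimilarity bounds* $\rho_i$. With server loss $f_1$, penalty $f_2$, and client losses $h_i$, it includes the problem

$$\min_{x\in\mathbb R^n}\ f_1(x)+\frac1m\sum_{i=1}^m f_2(x,y_i(x)),\qquad y_i(x)=\arg\min_{\|y-x\|\le\rho_i}h_i(y).\tag{1}$$

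Their analysis assumes that the implicit function is Lipschitz. The expression for its constant in the proof of [1, Lemma 3] does not account for the motion of the feasible set, and in (1) it would make $y_i$ constant.

Moving sets are studied in the literature on quasi-variational inequalities. The estimates of Nesterov and Scrimali [6] and Wachsmuth [7] give $y_i$ the Lipschitz constants $\kappa$ and $(\kappa+1)/(2\sqrt\kappa)$, respectively. The latter cannot be improved for balls (Proposition 1). The map $y_i$ is also known as the ball optimization oracle [8] or ball-proximal operator [9], [10], and those works focus on minimization methods built from it. General Lipschitz selection tools do not remove the instability either. The Steiner point loses a factor of order $\sqrt n$ [11], and it requires the set of acceptable answers to be Lipschitz in $x$, which does not hold here uniformly in $\kappa$.

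We therefore ask: *How stable can a personalized model be if it obeys the dissimilarity bound and is nearly as good as that bound allows?*

**Definition 1.** Let $\rho>0$ and $\alpha\in(0,1]$. A rule $T:\mathbb R^n\to\mathbb R^n$ is *$\alpha$-competitive at $x$* for the loss $h$ if

$$\|T(x)-x\|\le\rho\qquad\text{and}\qquad h(T(x))\le\min_{\|y-x\|\le\alpha\rho}h(y).$$

It is *$\alpha$-competitive* if this holds at every $x$.

There is no additive error in this definition. In particular, the rule must return an exact minimizer whenever one lies within distance $\alpha\rho$. For convex $h$, it also retains at least a fraction $\alpha$ of the decrease in loss available in the full ball.

The contributions of this paper are as follows. (i) We show that the best Lipschitz constant guaranteed for $\alpha$-competitive rules is exactly $1/\sqrt{1-\alpha^2}$ (Theorems 1 and 4). To our knowledge, no bound independent of both dimension and conditioning was known. For $\alpha=0.99$ the constant is below $7.1$, whereas the exact solution can have constant $500$ at $\kappa=10^6$. (ii) We give a local solver that approaches this constant (Theorem 2) and derive the resulting communication bound (Theorem 3). (iii) We determine the best constant for each fixed $\kappa$ within a factor of six (Proposition 1). (iv) We show that a uniformly stable rule must leave the regularization path (Proposition 2).

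**Notation.** The norm $\|\cdot\|$ is Euclidean, $B(x,\rho)$ is a closed ball, and $\mathbb B$ and $\mathbb S$ are the unit ball and sphere. The projection onto a closed convex set $C$ is $\Pi_C$. For a set $G$ of pairs, $G(x)=\{y:(x,y)\in G\}$ is its section at $x$. We write $[m]=\{1,\dots,m\}$ and

$$a\triangleq\sqrt{1-\alpha^2}.$$

Unless stated otherwise, $\alpha\in(0,1)$.

## II. Assumption and Algorithm Outline

This section lists the assumptions and describes the method. We omit the index $i$ when discussing one client.

**Assumption 1.**

(i) The loss $h$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$, and let $y^*$ and $h^*$ be its minimizer and minimum.

(ii) On the set $\{(x,y):\|x-y\|\le\max_i\rho_i\}$, we have $|f_2(x,y)-f_2(x',y')|\le L_x\|x-x'\|+L_y\|y-y'\|$, with $L_y>0$.

(iii) The function $f_1$ is $L_1$-smooth. The server has unbiased gradient estimates $\nabla\tilde f_1(x,\xi)$ with variance at most $\sigma^2$.

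**Remark 1.** Theorem 1 uses none of these conditions. Part (i) is needed to compute the rule, and parts (ii) and (iii) only for the server's analysis.

The rule is built from the lowest loss level upward. Fix a slack $\theta\in(0,(1-\alpha)/3]$ and a radius of interest $D\ge\rho$, and set

$$\Lambda_0=\frac1{\sqrt{1-(\alpha+2\theta)^2}},\qquad \Lambda=(1+\theta)\Lambda_0,\qquad \omega=\frac{\theta\rho}{2D}.\tag{2}$$

Note that $\Lambda\to1/a$ as $\theta\to0$. For $k\ge1$, define

$$\ell_k=h^*+\tfrac12\mu\theta^2\rho^2(1+\omega)^{k-1},\qquad C_k=\{y:h(y)\le\ell_k\},\qquad \varrho_k=(1-\theta/k)\rho,$$

$$E_k=\{x:\operatorname{dist}(x,C_k)\le(\alpha+\theta)\rho\},\qquad G_k=\{(x,y)\in E_k\times C_k:\|y-x\|\le\varrho_k\}.$$

The sets $G_k$ are closed, convex, and increasing in $k$. By strong convexity, the diameter of $C_k$ is at most $\delta_k\triangleq2\theta\rho(1+\omega)^{(k-1)/2}$. Let $M_k$ be the least positive integer such that

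$$(1+\theta)^{-2M_k}\delta_k\le\varrho_{k+1}-\varrho_k=\frac{\theta\rho}{k(k+1)}.\tag{3}$$

Put $J_0=0$ and $J_k=M_1+\dots+M_k$. For $J_{k-1}<t\le J_k$, let $P_t$ be the projection onto $G_k$ in the norm $(\Lambda^2\|x\|^2+\|y\|^2)^{1/2}$. The *cascade* of length $J$ with input $x$ is the system

$$(p_{t-1},q_t)=P_t(p_t,q_{t-1}),\quad t\in[J],\qquad p_J=x,\quad q_0=y^*.\tag{4}$$

The server's model enters at the top and travels down through the $p_t$. The client's minimizer enters at the bottom and travels up through the $q_t$. Lemma 3 shows that (4) has a unique solution. We set $T_J(x)=q_J$ and $T_0\equiv y^*$, and the client's rule is $T=\lim_JT_J$.

Algorithm 2 evaluates this rule. Algorithm 1 is the server loop of [1] with the new local solver.

**Algorithm 1: ZO-HFL with stable personalization**

1. Choose $\hat x_0$, a stepsize $\gamma$, a smoothing radius $\eta$, and a tolerance $\tau$.
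2. For $r=0,\dots,R-1$:
   - The server draws independent uniform $v_{i,r}\in\mathbb S$ and an independent sample $\xi_r$.
   - Client $i$ runs Algorithm 2 at $\hat x_r\pm\eta v_{i,r}$ and returns $y_{i,r}^\pm$.
   - The server forms $g_{i,r}=\frac n{2\eta}\big(f_2(\hat x_r+\eta v_{i,r},y^+_{i,r})-f_2(\hat x_r-\eta v_{i,r},y^-_{i,r})\big)v_{i,r}$.
   - The server sets $\hat x_{r+1}=\hat x_r-\gamma\big(\nabla\tilde f_1(\hat x_r,\xi_r)+\frac1m\sum_ig_{i,r}\big)$.

**Algorithm 2: A client's local steps at $x$, with tolerance $\tau\in(0,\rho^2]$**

1. Find the least $k$ with $h(x)\le\ell_k$. Set $J=J_k$ and $H=\lceil4J^2\log(2J\Lambda^2(\delta_k+\rho)^2/\tau)\rceil$.
2. Set $p_J=x$, and set all other $p_t$ and all $q_t$ to $y^*$.
3. Repeat $H$ times, simultaneously for all $t\in[J]$:
$$(p_{t-1},q_t)\leftarrow P_t\Big(\frac{p_{t-1}+p_t}2,\frac{q_{t-1}+q_t}2\Big).$$
4. Return $\Pi_{B(x,\rho)}[q_J]$.

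**Remark 2.** We assume that the client has computed $y^*$, and we count local work in exact projections. Each projection is a convex program in $3n$ variables, since $x\in E_k$ means that some $z$ satisfies $h(z)\le\ell_k$ and $\|z-x\|\le(\alpha+\theta)\rho$. The point $(y^*,y^*,y^*)$ is strictly feasible. The rule is deterministic and does not depend on earlier queries.

## III. Stability and Convergence Analysis

We first prove that an optimally stable rule exists, and then analyze the two algorithms. The starting point is an elementary error bound, of the kind used for approximate metric projections [12].

**Lemma 1.** Let $C$ be closed and convex, $\varrho\ge0$, $\beta\in[0,1)$, and $\operatorname{dist}(x,C)\le\beta\varrho$. Then every $y'\in C$ satisfies

$$\operatorname{dist}\big(y',C\cap B(x,\varrho)\big)\le\frac{\max\{0,\|y'-x\|-\varrho\}}{\sqrt{1-\beta^2}}.$$

*Proof.* The claim is immediate unless $\|y'-x\|>\varrho>0$. In that case, let $q=\Pi_C[x]$ and choose $y\in[q,y']\subseteq C$ with $\|y-x\|=\varrho$. Let $w$ be the unit vector from $q$ toward $y'$, and let $t=\|y-q\|>0$. Since $q=y-tw$,

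$$\beta^2\varrho^2\ge\|q-x\|^2=\varrho^2-2t\,w^\top(y-x)+t^2.$$

Hence $w^\top(y-x)\ge\frac{(1-\beta^2)\varrho^2+t^2}{2t}\ge\varrho\sqrt{1-\beta^2}$. It follows that

$$\|y'-x\|\ge\frac{(y'-x)^\top(y-x)}\varrho\ge\varrho+\sqrt{1-\beta^2}\,\|y'-y\|.\qquad\square$$

Lemma 1 concerns one fixed set, whereas the relevant sublevel set changes with $x$ and may change very quickly. The next result shows that this speed is irrelevant when the sets are nested. We adapt Minty's minimax proof [14] of Kirszbraun's theorem [13], treating the points in order of their levels.

**Lemma 2 (Ordered selection).** Let $\{G_s\}$ be convex subsets of $\mathbb R^d\times\mathbb R^n$ with compact sections. Suppose the index set is totally ordered and $G_s\subseteq G_{s'}$ for $s\le s'$. Suppose also that, for some $\lambda\ge0$,

$$\operatorname{dist}(y',G_s(z))\le\lambda\|z-z'\|\quad\text{whenever }(z',y')\in G_s\text{ and }G_s(z)\ne\emptyset.\tag{5}$$

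Let $Z\subseteq\mathbb R^d$, and assign to each $z\in Z$ any index $s(z)$ with $G_{s(z)}(z)\neq\emptyset$. Then there is a $\lambda$-Lipschitz map $T:Z\to\mathbb R^n$ with $T(z)\in G_{s(z)}(z)$ for all $z\in Z$.

*Proof.* First let $Z$ be finite, and list its points so that $s(z_1)\le s(z_2)\le\cdots$. Choose any $y_1\in G_{s(z_1)}(z_1)$. Suppose $y_1,\dots,y_k$ have been chosen with the required properties. Put $z=z_{k+1}$ and $s=s(z)$. By nesting, $(z_j,y_j)\in G_s$ for all $j\le k$.

For a probability vector $w\in\mathbb R^k$, let $\bar z=\sum_jw_jz_j$ and $\bar y=\sum_jw_jy_j$. The variance identity gives

$$\begin{aligned}\psi(y,w)&\triangleq\sum_jw_j\big(\|y-y_j\|^2-\lambda^2\|z-z_j\|^2\big)\\&=\|y-\bar y\|^2-\lambda^2\|z-\bar z\|^2+\frac12\sum_{j,l}w_jw_l\big(\|y_j-y_l\|^2-\lambda^2\|z_j-z_l\|^2\big).\end{aligned}$$

The double sum is nonpositive by induction. By convexity, $(\bar z,\bar y)\in G_s$. Thus (5) gives $\min_{y\in G_s(z)}\psi(y,w)\le0$ for every $w$.

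The function $\psi$ is continuous, convex in $y$, and linear in $w$, and both domains are compact and convex. By the minimax theorem, some $y_{k+1}\in G_s(z)$ satisfies $\psi(y_{k+1},w)\le0$ for all $w$. Taking $w$ to be a coordinate vector gives $\|y_{k+1}-y_j\|\le\lambda\|z-z_j\|$ for each $j\le k$, which completes the induction.

For general $Z$, the product $\prod_{z\in Z}G_{s(z)}(z)$ is compact by Tychonoff's theorem. Each pairwise Lipschitz inequality defines a closed subset. Any finitely many of these subsets intersect, so all of them do. $\square$

**Theorem 1 (Stability without conditioning).** Let $h:\mathbb R^n\to\mathbb R$ have closed convex sublevel sets.

(i) **[Fixed bound]** There is an $\alpha$-competitive rule with Lipschitz constant at most $1/\sqrt{1-\alpha^2}$.

(ii) **[Varying bound]** Let $\varrho:\mathbb R^n\to[0,\infty)$ be $\vartheta$-Lipschitz, with $\vartheta>0$. There is a $(1+\vartheta)/\sqrt{1-\alpha^2}$-Lipschitz map $T$ such that $\|T(x)-x\|\le\varrho(x)$ and $h(T(x))\le\min_{B(x,\alpha\varrho(x))}h$ for all $x$.

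*Proof.* For a real number $s$, let $S_s=\{y:h(y)\le s\}$. The function $h$ is lower semicontinuous, so it attains its minimum on every closed ball.

(i) Define

$$\mathcal G_s=\{(x,y):y\in S_s,\ \|y-x\|\le\rho,\ \operatorname{dist}(x,S_s)\le\alpha\rho\}.$$

These sets are convex and nested, and their sections are compact. If $(x',y')\in\mathcal G_s$, then $\|y'-x\|-\rho\le\|x-x'\|$. Lemma 1 therefore gives (5) with $\lambda=1/a$. The choice $s(x)=\min_{B(x,\alpha\rho)}h$ makes $\mathcal G_{s(x)}(x)$ nonempty, and Lemma 2 applies.

(ii) Treat the radius as part of the parameter. Let $z=(x,t)$, with the Euclidean norm $\|z\|^2=\|x\|^2+t^2/\vartheta$, and define

$$\mathcal G_s=\{((x,t),y):y\in S_s,\ \|y-x\|\le t,\ \operatorname{dist}(x,S_s)\le\alpha t\}.$$

These sets are again convex and nested, with compact sections. By Lemma 1 and the Cauchy–Schwarz inequality, the distance in (5) is at most

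$$\frac{\|x-x'\|+|t-t'|}a\le\frac{\sqrt{1+\vartheta}}a\|z-z'\|.$$

Apply Lemma 2 on $\{t\ge0\}$ with $s(x,t)=\min_{B(x,\alpha t)}h$. Then compose with $x\mapsto(x,\varrho(x))$, which is $\sqrt{1+\vartheta}$-Lipschitz. $\square$

**Remark 3.** Part (ii) covers the proximal term used in the experiments of [1]. Let $h$ be convex, and let $y(x)$ minimize $h(y)+\frac1{2t}\|y-x\|^2$ over $B(x,\rho)$. Then

$$\varrho(x)\triangleq\|y(x)-x\|=\min\{\rho,\|x-\operatorname{prox}_{th}(x)\|\}$$

is $1$-Lipschitz. We obtain a $2/a$-Lipschitz rule that never drifts farther than $y(x)$ and satisfies $h(x)-h(T(x))\ge\alpha\,(h(x)-h(y(x)))$.

The proof of Theorem 1 does not tell a client how to answer a single query. The cascade does, and we now establish its basic properties.

**Lemma 3 (Preliminaries for Theorem 2).** Let Assumption 1 (i) hold.

(i) System (4) has a unique solution. Each repetition of step 3 in Algorithm 2 multiplies the squared distance to it by at most $1-1/(4J^2)$, in the norm $(\sum_{t\in[J]}(\Lambda^2\|p_{t-1}\|^2+\|q_t\|^2))^{1/2}$.

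(ii) Every $T_J$ is $\Lambda$-Lipschitz.

(iii) If $J_{k-1}<t\le J_k$ and $(x,T_{t-1}(x))\in G_k$, then $T_t(x)=T_{t-1}(x)$.

(iv) For a map $U$, let $e_k(U)=\sup_{x\in E_k}\operatorname{dist}(U(x),G_k(x))$. If $J_{k-1}<t\le J_k$, then $e_k(T_t)\le(1+\theta)^{-2}e_k(T_{t-1})$.

*Proof.* (i) Let $u=((p_{t-1},q_t))_{t\in[J]}$. The vector of inputs $((p_t,q_{t-1}))_{t\in[J]}$ equals $Su+c$. Here $c$ contains $x$ and $y^*$, while the linear map $S$ shifts the $p$-components one way and the $q$-components the other way, filling with zeros. Thus $\|S\|\le1$ and $S^J=0$.

Let $P=P_1\times\dots\times P_J$. System (4) reads $u=P(Su+c)$, and step 3 applies

$$\Phi(u)=P\big(\tfrac12(u+Su+c)\big).$$

The solutions of (4) are exactly the fixed points of $\Phi$, because both conditions say that $u$ lies in the product set and $Su+c-u$ is normal to it at $u$.

Since $(I-S)^{-1}=\sum_{j<J}S^j$, every $w$ satisfies $\|w\|\le J\|w-Sw\|$. Hence

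$$\Big\|\frac{w+Sw}2\Big\|^2=\frac{\|w\|^2+\|Sw\|^2}2-\frac{\|w-Sw\|^2}4\le\Big(1-\frac1{4J^2}\Big)\|w\|^2.$$

As $P$ is nonexpansive, $\Phi$ is a contraction with the stated factor.

(ii) Let $\Delta p_t$ and $\Delta q_t$ be the differences between the solutions for inputs $x$ and $x'$. Nonexpansiveness of $P_t$ gives

$$\Lambda^2\|\Delta p_{t-1}\|^2+\|\Delta q_t\|^2\le\Lambda^2\|\Delta p_t\|^2+\|\Delta q_{t-1}\|^2.$$

Summing over $t$ and using $\Delta q_0=0$, we obtain $\|\Delta q_J\|\le\Lambda\|x-x'\|$.

(iii) The first $t-1$ equations of a cascade of length $t$ form a cascade with input $p_{t-1}$. By (i), $y=T_t(x)$ therefore holds if and only if

$$(\tilde x,y)=P_t\big(x,T_{t-1}(\tilde x)\big)\quad\text{for some }\tilde x.\tag{6}$$

If $(x,T_{t-1}(x))\in G_k$, then $\tilde x=x$ and $y=T_{t-1}(x)$ satisfy (6).

(iv) We have $(\alpha+\theta)\rho\le(\alpha+2\theta)(1-\theta)\rho\le(\alpha+2\theta)\varrho_k$. Thus $G_k(x)$ is nonempty for $x\in E_k$, and Lemma 1 applies with $\beta=\alpha+2\theta$.

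Fix $x\in E_k$, take $(\tilde x,y)\in G_k$ as in (6), and put $w=T_{t-1}(\tilde x)$. The point $y$ is the nearest point to $w$ in $G_k(\tilde x)$, and $\tilde x\in E_k$. Hence $\|w-y\|\le e_k(T_{t-1})$. By Lemma 1, there is $y'\in G_k(x)$ with $\|y'-y\|\le\Lambda_0\|x-\tilde x\|$.

Testing the variational inequality of the projection (6) at $(x,y')\in G_k$ gives

$$\Lambda^2\|x-\tilde x\|^2\le-(w-y)^\top(y'-y)\le e_k(T_{t-1})\,\Lambda_0\|x-\tilde x\|.$$

Therefore $\operatorname{dist}(y,G_k(x))\le\Lambda_0\|x-\tilde x\|\le(\Lambda_0/\Lambda)^2e_k(T_{t-1})$. $\square$

Part (ii) is the classical argument that a cascade of passive scattering elements is passive (cf. [15]). Parts (iii) and (iv) show that each stage repairs the rule at the current level and leaves feasible answers unchanged.

**Theorem 2 (Guarantees for Algorithm 2).** Let Assumption 1 (i) hold, and let $\Lambda$ be given by (2).

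(i) **[Stability and proximity]** The limit $T=\lim_JT_J$ exists on $\mathbb R^n$ and is $\Lambda$-Lipschitz. It satisfies $\|T(x)-x\|\le\rho$ for all $x$.

(ii) **[Local quality]** $T$ is $\alpha$-competitive at every $x\in B(y^*,D)$.

(iii) **[Local complexity]** At any $x$, Algorithm 2 returns $y\in B(x,\rho)$ with $\|y-T(x)\|^2\le\tau$. It uses $\mathcal O\big(J^3(\mathcal L+\log(\rho^2/\tau))\big)$ projections, where

$$J=\mathcal O\Big(\frac{D\,\mathcal L^2}{\rho\,\theta^2}\Big),\qquad\mathcal L=\log\frac{\kappa\max\{D,\|x-y^*\|\}}{\theta\rho}.$$

*Proof.* (i) For $t\le J_k$, the map $T_t$ takes values in $C_k$. Hence $e_k(T_{J_{k-1}})\le\delta_k$. By Lemma 3 (iv) and (3), $e_k(T_{J_k})\le\varrho_{k+1}-\varrho_k$. Thus every $x\in E_k$ satisfies

$$T_{J_k}(x)\in C_k,\qquad\|T_{J_k}(x)-x\|\le\varrho_{k+1}.$$

The pair $(x,T_{J_k}(x))$ therefore lies in $G_j$ for all $j>k$. By Lemma 3 (iii), later stages do not change the value at $x$, so

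$$T(x)=T_{J_k}(x)\in C_k\cap B(x,\rho)\qquad\text{for all }x\in E_k.\tag{7}$$

The sets $E_k$ cover $\mathbb R^n$, and the Lipschitz bound passes to the limit.

(ii) If $\|x-y^*\|\le(\alpha+\theta)\rho$, then $(x,y^*)\in G_1$, and Lemma 3 (iii) gives $T(x)=y^*$.

Otherwise, let $z$ minimize $h$ over $B(x,\alpha\rho)$, so that $\theta\rho<\|z-y^*\|\le2D$. Let $k$ be the least index with $x\in E_k$. By (7), it suffices to show that $\ell_k\le h(z)$. For $k=1$, this follows from strong convexity.

For $k\ge2$, move $z$ a distance $\theta\rho$ toward $y^*$ and call the result $z'$. Convexity gives $h(z')-h^*\le(1-\omega)(h(z)-h^*)$. Since $\|z'-x\|\le(\alpha+\theta)\rho$ and $x\notin E_{k-1}$, we have $\ell_{k-1}<h(z')$. Hence

$$\ell_k-h^*=(1+\omega)(\ell_{k-1}-h^*)\le(1-\omega^2)(h(z)-h^*).$$

(iii) The index $k$ in step 1 satisfies $x\in C_k\subseteq E_k$, so $T(x)=T_J(x)$ by (7). Every block of the solution of (4) lies in $G_k$. The initial squared distance is therefore at most $2J\Lambda^2(\delta_k+\rho)^2$. Lemma 3 (i) and the choice of $H$ reduce it to at most $\tau$. The final projection cannot increase the error, because $T(x)\in B(x,\rho)$.

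Since $h(x)-h^*\le\frac L2\|x-y^*\|^2$, minimality of $k$ gives $(k-1)\log(1+\omega)=\mathcal O(\mathcal L)$. Thus $k=\mathcal O(D\mathcal L/(\theta\rho))$, and (3) gives $M_j=\mathcal O(\mathcal L/\theta)$ for $j\le k$. This proves the bound on $J$. Finally, $\Lambda\le2/\sqrt\theta$, so $H=\mathcal O(J^2(\mathcal L+\log(\rho^2/\tau)))$. The algorithm uses $JH+1$ projections. $\square$

We now turn to the server. Let $T^{(i)}$ be the rule of client $i$, built with common values of $\alpha$ and $\theta$. Put $\phi_i(x)=f_2(x,T^{(i)}(x))$ and

$$f^\eta(x)=f_1(x)+\frac1m\sum_{i=1}^m\mathbb E_{u\in\mathbb B}[\phi_i(x+\eta u)].$$

We use the stationarity measure of [1] and the standard descent argument.

**Theorem 3 (Rate and complexity for Algorithm 1).** Let Assumption 1 hold, with possibly different $\mu$ and $L$ for each client. Suppose $f^\eta(\hat x_0)-\inf f^\eta\le\Delta$. Define

$$L_0=L_x+\Lambda L_y,\qquad L^f=L_1+\frac{\sqrt nL_0}\eta,\qquad V=\sigma^2+\frac{2nL_0^2}m.$$

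Let $\gamma\le1/(4L^f)$, and let $r^*$ be uniform on $\{0,\dots,R-1\}$.

(i) **[Error bound]**

$$\mathbb E\|\nabla f^\eta(\hat x_{r^*})\|^2\le\frac{4\Delta}{\gamma R}+4\gamma L^fV+\frac{3n^2L_y^2\tau}{\eta^2}.$$

(ii) **[Communication complexity]** Given $\epsilon>0$, let $\gamma=\min\{\frac1{4L^f},\frac\epsilon{12L^fV}\}$ and $\tau\le\frac{\epsilon\eta^2}{9n^2L_y^2}$. Then the error is at most $\epsilon$ once

$$R\ge\Delta L^f\max\{48/\epsilon,\ 144V/\epsilon^2\}.$$

*Proof.* By Theorem 2 (i), each $\phi_i$ is $L_0$-Lipschitz. By Lemma 4 in the appendix, $f^\eta$ is $L^f$-smooth. Write the server's direction as $g_r+w_r$, where $g_r$ uses the exact values of the rules $T^{(i)}$. Given the past, Lemma 4 and independence show that $g_r$ has mean $\nabla f^\eta(\hat x_r)$ and variance at most $V$. Theorem 2 (iii) gives $\|w_r\|^2\le W\triangleq n^2L_y^2\tau/\eta^2$.

Let $N_r=\|\nabla f^\eta(\hat x_r)\|^2$. Smoothness and Young's inequality yield

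$$\begin{aligned}\mathbb E[f^\eta(\hat x_{r+1})\mid\hat x_r]&\le f^\eta(\hat x_r)-\gamma N_r+\tfrac\gamma2(N_r+W)+\gamma^2L^f(N_r+V+W)\\&\le f^\eta(\hat x_r)-\tfrac\gamma4N_r+\gamma^2L^fV+\tfrac{3\gamma}4W.\end{aligned}$$

Taking expectations and summing over $r$ gives (i). With the choices in (ii), each of its three terms is at most $\epsilon/3$. $\square$

**Remark 4.** For $\theta=(1-\alpha)/3$, we have $\Lambda\le3/\sqrt{1-\alpha}$, and the round bound contains no client condition number. For the exact solutions in (1), $L_0$ can be of order $\sqrt\kappa$, and the same bound grows like $\kappa^{3/2}$. This comparison concerns penalties that depend on the direction of the drift. A radial penalty sees only $\|y_i(x)-x\|=\min\{\rho_i,\|x-y_i^*\|\}$.

Theorem 3 addresses the problem with $T^{(i)}$ in place of $y_i$. By Lemma 5, its objective differs from that of (1) by at most $2aL_y\max_i\rho_i$ wherever the rules are competitive.

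## IV. Worst-Case Instances

We examine the sharpness of Theorem 1 on three families of quadratic losses. By scaling, we take $\rho=1$ throughout this section.

**(i) Optimality of the constant.** In the first family, the server's model follows a path that keeps turning into new coordinates. The client's loss forces the personalized model onto a longer path.

**Theorem 4 (Matching lower bound).** Let $n\ge3$, $s=(n-2)^{-1/2}$, and

$$\lambda<\frac{1-2as}{a+s/2}.$$

For all sufficiently large $M$, the loss $h_M(y)=\sum_{j=1}^nM^j(e_j^\top y)^2$ has no $\lambda$-Lipschitz $\alpha$-competitive rule. Here $e_1,\dots,e_n$ is the standard basis. The threshold tends to $1/\sqrt{1-\alpha^2}$ as $n\to\infty$, so the constant in Theorem 1 (i) is optimal.

*Proof.* Let $K=n-1$ and $V_k=\operatorname{span}(e_1,\dots,e_k)$. Put

$$Q=\sqrt{1+2as+s^2}=\sqrt{(a+s)^2+\alpha^2},\qquad c=\frac{aQ}{a+s}.$$

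Then $0<c<1$, since $c^2=a^2+\alpha^2a^2/(a+s)^2$. Define unit vectors $w_k\in V_k$ by

$$w_1=e_1,\qquad w_k=cw_{k-1}+\sqrt{1-c^2}\,e_k\quad(2\le k\le K).$$

Going backward, define

$$d_K=aw_K+\alpha e_n,\qquad d_{k-1}=(d_k+sw_k)/Q.$$

We claim that $\|d_k\|=1$ and $\Pi_{V_k}[d_k]=aw_k$ for all $k\in[K]$. This holds for $k=K$. If it holds for some $k\ge2$, then $\|d_k+sw_k\|=Q$, and

$$\Pi_{V_{k-1}}[d_{k-1}]=\frac{(a+s)c}Q\,w_{k-1}=aw_{k-1}.$$

The claim follows by induction.

Let $o_k=s\sum_{j\le k}w_j\in V_k$ and $x_k=o_k+d_k$. Then $\operatorname{dist}(x_k,V_k)=\alpha$. Moreover, $x_k-x_{k-1}=(Q-1)d_{k-1}$, so

$$\|x_k-x_{k-1}\|=Q-1\le as+s^2/2.\tag{8}$$

Suppose that $\lambda$-Lipschitz $\alpha$-competitive rules $U_M$ exist for arbitrarily large $M$. Since $\Pi_{V_k}[x_k]\in B(x_k,\alpha)$,

$$M^{k+1}\operatorname{dist}(U_M(x_k),V_k)^2\le h_M(U_M(x_k))\le h_M(\Pi_{V_k}[x_k])\le M^k\|x_k\|^2.$$

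Along a subsequence $M\to\infty$, the points $U_M(x_k)$ therefore converge to points $y_k\in V_k\cap B(x_k,1)$ with $\|y_k-y_{k-1}\|\le\lambda\|x_k-x_{k-1}\|$.

By the Pythagorean theorem, $\|y_k-o_k-aw_k\|\le a$. Hence $\pi_k\triangleq w_k^\top(y_k-o_k)$ lies in $[0,2a]$. Since $y_{k-1}-o_{k-1}\in V_{k-1}$,

$$\|y_k-y_{k-1}\|\ge w_k^\top(y_k-y_{k-1})=s+\pi_k-c\pi_{k-1}\ge s+\pi_k-\pi_{k-1}.$$

We average over $k=2,\dots,K$ and use (8) and $K-1=s^{-2}$. This gives $\lambda(as+s^2/2)\ge s-2as^2$, contradicting the choice of $\lambda$. $\square$

**Remark 5.** Randomization does not help. Suppose a random rule is competitive and satisfies $\mathbb E\|T(x)-T(x')\|\le\lambda\|x-x'\|$. By Jensen's inequality, its mean is competitive and $\lambda$-Lipschitz.

**(ii) Dependence on the condition number.** The upper bound in part (i) below uses Wachsmuth's argument [7]. We include it for comparison.

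**Proposition 1.** Let $b=2\sqrt\kappa/(\kappa+1)$, and consider losses satisfying Assumption 1 (i) in dimension $n\ge2$.

(i) The exact rule $y(x)=\arg\min_{B(x,1)}h$ is $1/b$-Lipschitz, and this constant is sharp.

(ii) The best Lipschitz constant that can be guaranteed for $\alpha$-competitive rules lies between $\frac16\min\{\frac1a,\frac1b\}$ and $\min\{\frac1a,\frac1b\}$.

*Proof.* For two inputs, let $\Delta x$, $\Delta y$, and $\Delta g$ denote the differences of the inputs, the exact solutions, and the gradients at those solutions. The displacement $y(x)-x$ solves a variational inequality on the fixed set $\mathbb B$. Adding the two inequalities gives $\Delta g^\top\Delta y\le\Delta g^\top\Delta x$. By [16, Theorem 2.1.12],

$$\Delta g^\top\Delta y\ge\frac{\mu L\|\Delta y\|^2+\|\Delta g\|^2}{\mu+L}\ge b\|\Delta g\|\|\Delta y\|.$$

Since $\Delta g\ne0$ whenever $\Delta y\neq0$, we obtain $\|\Delta y\|\le\|\Delta x\|/b$. The exact rule is $\alpha$-competitive, so this and Theorem 1 prove both upper bounds.

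For the lower bounds, allow $\alpha\in(0,1]$. Take $h(y)=\frac12y^\top Ay$ with $A=\operatorname{diag}(\mu,L)$, adding unused coordinates of curvature $\mu$ if $n>2$. For $t>0$, put

$$u=\frac{(\sqrt\mu,\sqrt L)}{\sqrt{\mu+L}},\qquad z=t\frac{A^{-1}u}{\|A^{-1}u\|},\qquad x=z+\alpha u,\qquad x'=\frac{\alpha x}{\|x\|}.$$

Direct calculation gives $u^\top z=tb$. The gradient $\nabla h(z)$ is a positive multiple of $x-z$, so $z$ minimizes $h$ over $B(x,\alpha)$. Any competitive rule has $T(x')=0$ and, by Lemma 5, $\|T(x)\|\ge t-a$. Also,

$$\|x-x'\|\le\frac{\|x\|^2-\alpha^2}{2\alpha}=tb+\frac{t^2}{2\alpha}.$$

For $t>a$, the Lipschitz constant of $T$ is therefore at least $(t-a)/(tb+t^2/(2\alpha))$.

For $\alpha=1$, letting $t\to0$ proves sharpness in (i). For $\alpha\in[1/2,1)$, the choice $t=2a$ gives at least $1/(2b+4a)\ge\frac16\min\{\frac1a,\frac1b\}$. For $\alpha<1/2$, we have $1/a<2$, while every map with bounded displacement has Lipschitz constant at least $1$. $\square$

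**(iii) Tuning the proximal weight.** A natural alternative to the cascade is to let the proximal weight or the radius depend on $x$. Such rules have the form $T(x)=\operatorname{prox}_{t(x)h}(x)$ with $t(x)\in[0,\infty]$, where $t=\infty$ gives $y^*$. None of them is uniformly stable.

**Proposition 2.** Let $h(y)=\frac12\sum_{j=1}^n3^j(e_j^\top y)^2$. Every $\alpha$-competitive rule of the above form has Lipschitz constant at least $\alpha\sqrt n/32$.

*Proof.* Let $T$ be $\lambda$-Lipschitz. Consider $x(s)=s\mathbf 1/\sqrt n$ for $s\in[\alpha,4]$, and write $t(s)=t(x(s))$. The $j$th coordinate of $T(x(s))$ is

$$\frac s{\sqrt n\,(1+3^jt(s))}.$$

In particular, $s\mapsto1/(1+3t(s))$ is continuous. Competitiveness forces $T(x(\alpha))=0$, so $t(\alpha)=\infty$.

At $s=4$, each index $j$ with $3^jt(4)\ge1$ contributes at least $4/n$ to $\|T(x(4))-x(4)\|^2\le1$. There are at most $n/4$ such indices, so $t(4)<3^{-j_0}$ for $j_0=\lceil n/2\rceil$. By the intermediate value theorem, there are $s_0<\dots<s_{j_0}$ in $[\alpha,4]$ with $t(s_j)=3^{-j}$.

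Between $s_{j-1}$ and $s_j$, coordinate $j$ increases from $s_{j-1}/(4\sqrt n)$ to $s_j/(2\sqrt n)$. Hence $\lambda(s_j-s_{j-1})\ge\alpha/(4\sqrt n)$. Summing over $j\in[j_0]$ gives $4\lambda\ge\alpha\sqrt n/8$. $\square$

## V. Concluding Remarks

The instability of personalization under a dissimilarity bound comes from insisting on the exact minimizer. A client that competes with a fraction $\alpha$ of its radius can always achieve the Lipschitz constant $1/\sqrt{1-\alpha^2}$, and no smaller constant can be guaranteed. A cascade of projections approaches this value and removes the clients' condition numbers from the communication bound of ZO-HFL.

Our local solver uses exact convex projections, and we have not optimized its dependence on $D/\rho$ and $1/\theta$. It remains open whether inexpensive stochastic gradient steps can deliver comparable stability.

## VI. Appendix

**Lemma 4 (Spherical smoothing).** Let $\phi$ be $L_0$-Lipschitz and $\phi^\eta(x)=\mathbb E_{u\in\mathbb B}[\phi(x+\eta u)]$. For $v$ uniform on $\mathbb S$, let $g=\frac n{2\eta}(\phi(x+\eta v)-\phi(x-\eta v))v$. Then $\nabla\phi^\eta$ is $\sqrt nL_0/\eta$-Lipschitz, $\mathbb E[g]=\nabla\phi^\eta(x)$, and $\mathbb E\|g\|^2\le2nL_0^2$.

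*Proof.* The first two statements are [1, Lemma 7]. The function $\psi(v)=(\phi(x+\eta v)-\phi(x-\eta v))/(2\eta)$ is odd and $L_0$-Lipschitz. For $n\ge2$, the Poincaré inequality on $\mathbb S$ gives $\mathbb E[\psi^2]\le L_0^2/(n-1)$. Hence $\mathbb E\|g\|^2=n^2\mathbb E[\psi^2]\le2nL_0^2$. For $n=1$, we have $|g|\le L_0$. $\square$

**Lemma 5 (Localization).** Let Assumption 1 (i) hold, let $\alpha\in(0,1]$, and let $z$ minimize $h$ over $B(x,\alpha\rho)$. If $y\in B(x,\rho)$ and $h(y)\le h(z)$, then $\|y-z\|\le a\rho$.

*Proof.* If $z=y^*$, then $y=z$. Otherwise, $\|z-x\|=\alpha\rho$ and $\nabla h(z)$ is a positive multiple of $x-z$. Convexity gives $(x-z)^\top(y-z)\le0$. Therefore $\|y-z\|^2\le\|y-x\|^2-\|z-x\|^2\le a^2\rho^2$. $\square$
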